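# ALIGNED TRANSFER: HOW MUCH CAN COLLABORATION HELP UNDER MEAN SHIFT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature transfer reduces personalized least squares to estimating two moments of each client's sampling distribution. Under mean shift, its guarantee for $n$ clients with $t$ samples each has a pooled term of order $1/(nt)$ and a local term of order $1/t$, the cost of learning the client's own shift. We determine how far collaboration can reduce the local term. We assume Lipschitz feature maps and client distributions that are arbitrary translates of one unknown base distribution on a bounded cube of fixed dimension $k$. Suppose translation by $u$ moves the base by squared Hellinger distance of order $|u|^\alpha$, where $0<\alpha<2$. Then, up to factors polylogarithmic in $nt$, the minimax speedup over local learning is

$$\min\Big\{n,\;(nt)^{\frac{2-\alpha}{k+\alpha}},\;t^{\frac{2-\alpha}{\alpha}}\Big\}.$$

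For an arbitrary base on the cube, the same estimator's local term matches the error of an oracle that knows the base but sees data blurred at radius $\min\{n^{-1/k},(nt)^{-1/(k+2)}\}$, up to logarithmic factors in the radius and sample size. This radius is optimal up to logarithmic factors when $n$ and $t/\log^2(nt)$ are large. The estimator needs no labels and no knowledge of $\alpha$, but it uses exhaustive search.

## 1 INTRODUCTION

Personalized federated learning uses other clients' data to improve a predictor for one recipient. Zhang & Azizan (2026) correct the mismatch between clients with density ratios. Anonymous (2026), which we call CT, shows that for least-squares heads two *transfer statistics* suffice: the curvature $H_i$ and a cross-moment $F_i$. When clients differ through a $k$-dimensional parameter, such as a mean shift, CT pools the shared component and estimates that parameter locally. Its Proposition 3(c) bounds the resulting error by

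$$\frac{2V}{nt}+\frac{2L_i^2kV_\nu}{t}, \tag{1}$$

where $V$ and $V_\nu$ are variance bounds and $L_i$ is a Lipschitz constant.

The second term caps the guaranteed speedup at a level independent of $n$ and $t$. It appears unavoidable, since the other clients' data do not depend on the recipient's shift. For the Gaussian environments of CT's synthetic benchmark it is indeed unavoidable. This leaves a general question: *how much can other clients help a recipient estimate a parameter that they do not share?*

Our starting point is that other clients can reveal *how* to estimate the shift. A sharp feature of the base distribution, such as an edge, locates a client much more precisely than a sample mean does. A client alone gains nothing from this, because it does not know where the edge lies relative to the mean. The population can learn both which features to use and how they relate to the transfer statistics. Finer features locate a client better but take more data to learn, and this tradeoff determines the rate. We make three contributions.

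- We introduce *aligned transfer*, which selects a rule for locating clients by its agreement with itself on independent blocks of data, and then pools the aligned samples.
- For bounded bases with Hellinger exponent $\alpha\in(0,2)$ in fixed dimension, we determine the minimax rate up to logarithms. The rate contains a term beyond both the pooled rate and the known-base rate.
- For arbitrary bounded bases, we determine up to logarithms the finest scale whose features collaboration can always exploit. With many clients this scale is $n^{-1/k}$, independently of $t$.

Appendix A discusses earlier work on location estimation, on which the construction builds.

## 2 PROBLEM FORMULATION AND THE ORACLE RATE

**Clients under mean shift:** Let $\mathcal P$ be the set of distributions on $[-1,1]^k$. Client $j\le n$ observes

$$s^j_\tau=m_j+Z^j_\tau,\qquad \tau=1,\dots,t,$$

where the $Z^j_\tau$ are independent draws from an unknown $P\in\mathcal P$. The shifts $m_j\in\mathbb R^k$ are unknown and arbitrary. Write $\mu_j$ for the law of $s^j_\tau$, and set $N:=nt$ and $\ell:=1+\log N$.

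As in CT, known matrix-valued maps $A$ and $\Phi$ define $H_i:=\mathbb E_{\mu_i}A(s)$ and $F_i:=\mathbb E_{\mu_i}\Phi(s)$. The personalized solution satisfies $H_ix_i^\star=F_i\theta_i^\star$. Least squares with features $\phi(s)$ and labels $\psi(s)^\top\theta_i^\star$ corresponds to $A=\phi\phi^\top$ and $\Phi=\phi\psi^\top$. We measure error by

$$\varepsilon_i(t):=\max\big\{\mathbb E\|\widehat H^i-H_i\|_F^2,\ \mathbb E\|\widehat F^i-F_i\|_F^2\big\}.$$

**What could a client achieve if it knew the base?** Let $h(P,Q)^2:=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $h_P(u)$ be the distance between $P$ and its translate by $u$. The Hellinger modulus (Donoho & Liu, 1991) is

$$\omega_P(\epsilon):=\sup\{|u|:h_P(u)^2\le\epsilon\}.$$

Even when $P$ is known, Le Cam's bound (Appendix B.1) shows that estimating $m_i$ incurs worst-case mean-squared error at least $\omega_P(1/(4t))^2/16$. This is of order $1/t$ when $P$ has finite Fisher information, but it can be much smaller otherwise.

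Following Gupta et al. (2022), we also consider the blurred base $P_r:=P*\mathcal N(0,r^2I)$. Its modulus measures the precision available from features of scale at least $r$.

Constants $c,C,C_0,C_1,\dots$ depend only on $k$, except that in Theorem 1 they may also depend on $\alpha$ and $B$. The notation $\tilde O$ additionally hides powers of $\ell$.

## 3 ALIGNED TRANSFER

Fix a large constant $C_1=C_1(k)$. Call an integer block size $b$ *admissible* if

$$2\le b\le\frac{t}{C_1\ell}\qquad\text{and}\qquad r_b:=\Big(\frac{C_1\ell^{k+1}b}{N}\Big)^{1/k}\le1 .$$

For each such $b$, let $\mathcal Q_b$ be a smallest subset of $\{P_{r_b}:P\in\mathcal P\}$ that approximates every member within $L^1$ distance $1/(1000N)$. Let $\mathcal G:=(1000kN^2)^{-1}\mathbb Z^k\cap[-1,1]^k$.

**Candidate rules:** Each $q\in\mathcal Q_b$ defines a randomized rule $T_{b,q}$ on a block $(s_1,\dots,s_b)$ from one client. Add fresh $\mathcal N(0,r_b^2I)$ noise to $s_2,\dots,s_b$ to obtain $y_2,\dots,y_b$, and return

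$$T_{b,q}:=\arg\max_{v\in s_1+\mathcal G}\ \prod_{\tau=2}^b q(y_\tau-v).$$

Ties are broken by a fixed order on $\mathcal G$. On client $j$, the error $T_{b,q}-m_j$ lies in $[-2,2]^k$, and its law does not depend on $m_j$.

**Selection by agreement:** Each client forms $\lfloor t/(4b)\rfloor$ disjoint pairs of blocks from its first $\lfloor t/2\rfloor$ samples. For each pair, it computes the distance between the two outputs of $T_{b,q}$. The unknown shift cancels in this distance. Let $D(b,q)$ be the smallest number that is at least as large as 90% of these distances, over all clients. Choose $(\hat b,\hat q)$ to minimize $b\,D(b,q)^2$.

**Aligned pooling:** Let $J:=\lceil20\ell\rceil$. From its remaining samples, client $j$ forms $\lfloor t/(2J\hat b)\rfloor$ disjoint groups of $J$ blocks. It applies $T_{\hat b,\hat q}$ to each block, takes the coordinatewise median within each group, and averages these medians to obtain $T_j$. If no block size is admissible, set $T_j:=s_1^j$. The final estimate is

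$$\widehat H^i:=\frac1N\sum_{j,\tau}A\big(s^j_\tau-T_j+T_i\big), \tag{2}$$

and likewise for $\widehat F^i$. The selected rule may be biased, but the bias is common to all clients and cancels in (2).

## 4 ANALYSIS

The upper bounds use the following condition.

**Assumption 1.** *The maps $A$ and $\Phi$ have Frobenius variance at most $V$ under $\mu_i$, and are $L$-Lipschitz in Frobenius norm on $m_i+[-5,5]^k$.*

Define the alignment error $\mathcal E:=\max_{i,j}\mathbb E|(T_i-m_i)-(T_j-m_j)|^2$.

**Proposition 1 (Alignment error).** *Under Assumption 1, for every $P\in\mathcal P$,*

$$\varepsilon_i(t)\le\frac{2V}{nt}+2L^2\mathcal E .$$

*Moreover, $\mathcal E\le C\ell/t$, and for every admissible $b$ and every $r\ge r_b$,*

$$\mathcal E\le C\,\frac{b\ell}{t}\;\omega_{P_r}\!\Big(\frac{C_1\ell}{b}\Big)^2. \tag{3}$$

The proof is given in Appendix B.2. Smaller blocks supply more pairs for selection, which permits a finer radius $r_b$. Larger blocks make better use of sharp features.

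For the lower bounds, we hide sharp features behind random signs. Fix an even density $g$ supported in $[-1,1]^k$ such that $\sqrt g$ is smooth on $\mathbb R^k$ and $g$ equals a constant $g_0>0$ on $U:=[-\frac12,\frac12]^k$. Let $\gamma$ be a nonzero multiple of $\partial_1^3\gamma_0$ with $|\gamma|\le\frac12$, where $\gamma_0\ge0$ is a nonzero even smooth function supported in $[-\frac1{10k},\frac1{10k}]^k$.

Take axis-parallel cubes in $U$ with disjoint interiors, called *cells*. Cell $\nu$ has center $z_\nu$, side $\rho_\nu$ and amplitude $a_\nu\in(0,1]$. For signs $\sigma_\nu\in\{\pm1\}$, define

$$\gamma_\nu(z):=a_\nu\gamma\Big(\frac{z-z_\nu}{\rho_\nu}\Big),\qquad p_\sigma:=g\Big(1+\sum_\nu\sigma_\nu\gamma_\nu\Big),\qquad w_\nu:=a_\nu^2\rho_\nu^k. \tag{4}$$

Since $\gamma$ is orthogonal to quadratic polynomials, each $p_\sigma$ is a density with mean zero and the same covariance as $g$.

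**Proposition 2 (Information in an unknown pattern).** *Suppose there are finitely many cells. Let $M_u$ be the law of all $N$ samples when $P=p_\sigma$ for uniformly random signs, $m_i=ue_1$, and all other shifts are zero. Then*

$$h(M_0,M_u)^2\le Ctu^2\Big(1+\sum_\nu\frac{w_\nu}{\rho_\nu^2}\min\{1,Nw_\nu\}\Big), \tag{5}$$

$$h(M_0,M_u)^2\le Ct\Big(u^2+N\sum_\nu w_\nu^2\Big). \tag{6}$$

The proof is given in Appendix B.3. A cell with a known sign contributes Fisher information of order $w_\nu/\rho_\nu^2$. Inequality (5) discounts this by how well the whole population can learn the sign.

For $0<\alpha<2$ and $B\ge1$, let

$$\mathcal P_{\alpha,B}:=\big\{P\in\mathcal P:\ B^{-1}|u|^\alpha\le h_P(u)^2\le B|u|^\alpha\text{ for all }|u|\le1\big\}.$$

For example, the uniform distribution on a convex body in the cube belongs to $\mathcal P_{1,B}$ for some $B$. Define

$$R(n,t):=\underbrace{\frac1{nt}}_{\text{pooling}}+\underbrace{\frac1t\,(nt)^{-\frac{2-\alpha}{k+\alpha}}}_{\text{learning to align}}+\underbrace{t^{-2/\alpha}}_{\text{known base}}. \tag{7}$$

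**Theorem 1 (Minimax rate).** *Fix $k\ge1$ and $0<\alpha<2$, and let $n,t\ge1$.*

*(a) Under Assumption 1, for every $P\in\mathcal P_{\alpha,B}$ and all shifts, aligned transfer satisfies $\varepsilon_i(t)=\tilde O\big((V+L^2)R(n,t)\big)$.*

*(b) If $B\ge B_0(k,\alpha)$, every estimator of $\mathbb E_{\mu_i}[e_1^\top s]$ from all $N$ samples has mean-squared error at least $cR(n,t)$ for some $P\in\mathcal P_{\alpha,B}$ and some shifts in the unit ball.*

The proof is given in Appendix B.4. Taking $n=1$ shows that local learning has minimax error of order $1/t$ on this class. The speedup $1/(tR(n,t))$ is therefore due entirely to collaboration. Table 1 shows its three regimes for $\alpha=1$. The middle regime is a nontrivial range whenever $k\ge2$.

**Table 1:** Minimax speedup for $\alpha=1$, up to logarithmic factors.

| Number of clients | Speedup | Limiting factor |
|---|---|---|
| $n\le t^{1/k}$ | $n$ | pooled sample size |
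| $t^{1/k}\le n\le t^k$ | $(nt)^{1/(k+1)}$ | learning to align |
| $n\ge t^k$ | $t$ | the recipient's own samples |

The next result removes the regularity assumption. Let $\Lambda:=C_0\ell^2$ for a large constant $C_0$, and set

$$r_\star:=\min\big\{n^{-1/k},\ (nt)^{-1/(k+2)}\big\}.$$

**Theorem 2 (Resolution of collaboration).**

*(a) Under Assumption 1, for every $P\in\mathcal P$ and all shifts, aligned transfer satisfies*

$$\varepsilon_i(t)\le\frac{2V}{nt}+CL^2\,\omega_{P_r}(\Lambda/t)^2,\qquad r=\Lambda r_\star .$$

*(b) There is a constant $C_3$ with the following property. Let $1\le S\le t/(C_3\Lambda)$ and $r=r_\star/(C_3S\Lambda)^3$. There is a finite family of smooth densities in $\mathcal P$, each satisfying $\omega_{P_r}(\Lambda/t)^2\le1/(St)$, over which every estimator of $\mathbb E_{\mu_i}[e_1^\top s]$ has worst-case mean-squared error at least $c/t$. This holds with $|m_i|\le1$, even if the other shifts and the mean and covariance of $P$ are known.*

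The proofs are given in Appendices B.5 and B.6. Once $n$ and $S$ exceed a constant, no method can satisfy the bound in (a) at the radius in (b).

The two expressions in $r_\star$ cross at $r=t^{-1/2}$. Above this scale, sample means already align the clients, and the total number of samples sets the resolution. Below it, the hardest patterns have amplitude about $t^{-1/2}$. Each client then carries only about one bit of information on the $r^{-k}$ signs, however large $t$ is.

**Corollary 1 (Personalized heads).** *Suppose $\mathrm{sym}(H_i)\succeq\lambda I$ with $\lambda>0$, $|x_i^\star|\le G_x$, $|\theta_i^\star|\le G_b$, and client $i$ knows $\theta_i^\star$. If $\hat x$ minimizes $|\widehat H^ix-\widehat F^i\theta_i^\star|$ over $|x|\le G_x$, then*

$$\mathbb E|\hat x-x_i^\star|^2\le8\lambda^{-2}(G_x^2+G_b^2)\,\varepsilon_i(t).$$

*Conversely, the lower bounds in Theorems 1(b) and 2(b) hold for $x_i^\star$ in the least-squares problem $\phi\equiv1$, $\psi(s)=3+e_1^\top s$, $\theta_i^\star=1$.*

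Labels in CT's model are noiseless, so a client knows $\theta_i^\star$ once its observed vectors $\psi(s)$ span the parameter space.

## 5 DISCUSSION AND CONCLUSION

The local term in (1) depends on the shape of the base distribution. It is unavoidable when the base has finite Fisher information. For the irregular bases of Theorem 1, collaboration reduces it polynomially, even when the clients' supports are disjoint. The middle term of (7) limits this improvement, and its exponent shows that the worst-case gain is small in high dimension.

Our results concern exact translates in fixed dimension and leave logarithmic gaps. The lower bound in Theorem 1 uses densities that are rough at every scale, so narrower classes may admit faster rates. Aligned transfer searches a very large family of rules. We do not know whether an efficient algorithm attains the same bounds.

## A RELATED WORK

**Adaptive location estimation.** The idea that an unknown density can be learned well enough to estimate a shift efficiently goes back to Stein (1956) and Stone (1975), in an asymptotic setting. The rate $t^{-2/\alpha}$ for a known irregular density is classical (Le Cam, 1973; Ibragimov & Has'minskii, 1981).

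We take Gaussian blurring, as both a device and a benchmark, from Gupta et al. (2022). Gupta et al. (2023) treat one sample from an unknown symmetric law on the line. They obtain sharp constants at radii of order at least $t^{-1/13}$ and ask for finite-sample theories of other adaptive problems. Compton & Valiant (2025) nearly attain the Hellinger modulus for mixtures of symmetric log-concave laws with a common center. They also use random step densities to show that adaptation can fail, an idea our lower bounds share. Wang & Gao (2026) and Compton & Schramm (2026) continue this line for location and regression. We impose no symmetry or unimodality and determine the joint dependence on $n$ and $t$ in every fixed dimension.

**Replicated measurements.** The closest method is Aurora (Ignatiadis et al., 2023), which learns an estimator across units by predicting a held-out replicate. Our selection step follows the same principle. In our notation, their nearest-neighbor guarantee is asymptotic in $n$ for fixed $t$. Their linear method has regret $O(t/n)$ against linear functions of order statistics, and they show that it improves on the sample mean for certain smooth and uniform location families. That regret bound falls below $1/t$ only when $n\gg t^2$. Theorem 1 gives the optimal gain, up to logarithms, for every $n$.

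**Shared shapes with unknown shifts.** The preprint arXiv:2612.30119 uses a common unknown distribution with client-specific locations, with the different goal of estimating each client's whole distribution. The weak random patterns in Theorem 2(b) are inspired by high-dimensional multi-reference alignment (Romanov et al., 2021).

## B PROOFS

### B.1 Conventions

We use the standard inequalities $\mathrm{TV}\le h$, $h(p,q)^2\le\|p-q\|_1$ and $h^2\le\mathrm{KL}\le\chi^2$. Squared Hellinger distance is jointly convex, subadditive over products, and nonincreasing under convolution. In particular, $\omega_{P_r}$ is nondecreasing in $r$, and comparison with two Gaussians gives

$$h_{P_r}(u)\le\frac{|u|}{2r},\qquad\omega_{P_r}(\epsilon)^2\ge4r^2\epsilon. \tag{8}$$

For $P\in\mathcal P$ and $0\le r\le1$, we also have

$$h_{P_r}(u)^2\ge\frac{|u|^2}{4(k+1)+|u|^2}. \tag{9}$$

To see this, let $Q=P_r$ and let $Q'$ be its translate by $u$. Let $x$ be the coordinate along $u$, centered midway between the two means. Its variance under $Q$ is at most $k+1$, so Cauchy–Schwarz gives

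$$|u|^2=\Big(\int x\,(dQ'-dQ)\Big)^2\le 2h(Q,Q')^2\int x^2(dQ+dQ')\le h(Q,Q')^2\big(4(k+1)+|u|^2\big).$$

We use Le Cam's bound in the following form. Suppose a target is constant under each of two priors, the two values are at distance $\delta$, and the two data laws are within total variation $1/2$. Then every estimator has worst-case mean-squared error at least $\delta^2/16$.

### B.2 Proof of Proposition 1

We first record an entropy bound of the type proved by Ghosal & van der Vaart (2001).

**Lemma 1.** *For admissible $b$, $\log|\mathcal Q_b|\le Cr_b^{-k}\ell^{k+1}=CN/(C_1b)$, with $C$ independent of $C_1$.*

*Proof.* Write $r=r_b$ and $\delta=1/(1000N)$, and let $\varphi_r$ be the density of $\mathcal N(0,r^2I)$. Cover the cube by $Cr^{-k}$ balls of radius $r$. For $z$ in the ball centered at $z_0$, put $v=(z-z_0)/r$ and $x=(y-z_0)/r$. Then

$$\frac{\varphi_r(y-z)}{\varphi_r(y-z_0)}=\exp\big(v^\top x-|v|^2/2\big).$$

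The degree-$j$ Hermite component of the right side has squared Gaussian $L^2$ norm $|v|^{2j}/j!$. Truncation at degree $\lceil C\ell\rceil$ therefore changes $\varphi_r(\cdot-z)$ by at most $\delta/4$ in $L^1$.

After integrating over $z\sim P$, every $P_r$ is within $\delta/4$ of the $L^1$ ball of radius 2 in a fixed space of dimension $d\le Cr^{-k}\ell^k$. That ball is covered by $(1+16/\delta)^d$ balls of radius $\delta/4$. The concentric balls of radius $\delta/2$ cover all the $P_r$. Choose one $P_r$ from each ball that contains one. □

*Proof of Proposition 1.* **Pooling.** The argument of $A$ in (2) equals

$$m_i+Z^j_\tau+(T_i-m_i)-(T_j-m_j)\in m_i+[-5,5]^k.$$

The average of the $A(m_i+Z^j_\tau)$ has mean $H_i$ and variance at most $V/N$. By the Lipschitz condition and Jensen's inequality, its mean-squared distance from $\widehat H^i$ is at most $L^2\mathcal E$. The same argument applies to $\Phi$, which proves the first claim.

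**A good candidate exists.** Fix an admissible $b$. Write $r=r_b\ge1/N$ and $\omega_b:=\omega_{P_r}(C_1\ell/b)$, and choose $q\in\mathcal Q_b$ with $\|q-P_r\|_1\le\delta$. Consider a block with shift $m$ and condition on $s_1$.

Some $v_0\in s_1+\mathcal G$ satisfies $|v_0-m|\le1/(1000N^2)$, so $h_{P_r}(v_0-m)\le1/(2000N)$ by (8). Hence the law of $(y_2,\dots,y_b)$ is within total variation $0.001$ of $q(\cdot-v_0)^{\otimes(b-1)}$.

Under the latter law, apply Markov's inequality to the square root of the likelihood ratio. A given $v$ has likelihood at least that of $v_0$ with probability at most $\exp(-(b-1)h_q(v-v_0)^2/2)$. Since $\log|\mathcal G|\le C\ell$, a union bound gives $h_q(T_{b,q}-v_0)^2\le C\ell/b$ with probability at least $0.999$. On that event,

$$h_{P_r}(T_{b,q}-m)\le\sqrt{C\ell/b}+2\sqrt\delta+\frac1{2000N}\le\sqrt{C_1\ell/b}$$

for large $C_1$. Thus, under the true law,

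$$\Pr\big(|T_{b,q}-m|\le\omega_b\big)\ge0.99. \tag{10}$$

**Selection.** For each $(b,q)$, the observed distances are i.i.d., and their number is $n_b\ge N/(8b)$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function is uniformly within $0.05$ of the true one, except with probability $2\exp(-n_b/200)$. By Lemma 1 and $N/b\ge C_1\ell$, for large $C_1$ this holds for all $(b,q)$ simultaneously, except with probability $N^{-4}$.

Condition on a selection stage in which it holds. For the rule in (10), a pair has distance at most $2\omega_b$ with probability at least $0.98$, so $D(b,q)\le2\omega_b$. Distances also never exceed $4\sqrt k$. With $\hat D:=D(\hat b,\hat q)$, we obtain

$$\hat b\hat D^2\le b\min\{4\omega_b^2,\,16k\}\qquad\text{for every admissible }b. \tag{11}$$

Two independent errors of the selected rule are within $\hat D$ of each other with probability at least $0.85$. By Fubini's theorem, there is a point $z_0\in[-2,2]^k$ such that one error is within $\hat D$ of $z_0$ with probability at least $0.85$.

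**Medians and averaging.** By Hoeffding's inequality, more than half of the errors in a group are within $\hat D$ of $z_0$, except with probability $\exp(-2(0.35)^2J)\le N^{-4}$. Each group median therefore has total variance at most $k\hat D^2+16kN^{-4}$.

Each client has at least $t/(4J\hat b)$ independent groups, and the variables $T_j-m_j$ are conditionally i.i.d. Adding the contribution of the failure event and using (11) gives

$$\mathcal E\le C\frac{b\ell}{t}\min\{\omega_b^2,1\}+CN^{-4}.$$

By (8), $(b\ell/t)\omega_b^2\ge N^{-3}$, so the last term can be absorbed. Monotonicity in $r$ now yields (3).

If any block size is admissible, then $b=2$ is, which gives $\mathcal E\le C\ell/t$. Otherwise $t<2C_1\ell$ or $N<2C_1\ell^{k+1}$. The latter inequality bounds $N$ by a constant. In both cases $t\le C\ell$, and $\mathcal E\le4k$ suffices. □

### B.3 Proof of Proposition 2

*Proof.* List the samples as $x_1,\dots,x_N$, with client $i$ holding the first $t$. Expectations refer to the joint law of the signs and samples at $u=0$.

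**Posterior means.** The likelihood factors over cells, so the signs remain independent given any subset of the samples. Let $\eta_\nu$ be the posterior mean of $\sigma_\nu$ given such a subset. Observing one more point $x$ in cell $\nu$ replaces $\eta_\nu$ by

$$\frac{\eta_\nu+\gamma_\nu(x)}{1+\eta_\nu\gamma_\nu(x)}.$$

This changes $\eta_\nu$ by at most $a_\nu$ and leaves the other means unchanged. Pinsker's inequality and independence of the signs give

$$\mathbb E\eta_\nu^2\le2I(\sigma_\nu;x_1,\dots,x_N\mid\sigma_{-\nu})\le2Ng_0\int\gamma_\nu^2\le CNw_\nu. \tag{12}$$

The middle step compares $p_\sigma$ with the density obtained by setting $\sigma_\nu=0$ and uses $\mathrm{KL}\le\chi^2$. The bound also holds when some of the other signs are fixed.

**Reduction of (5) to a score bound.** Call a cell *revealed* if $Nw_\nu>1$ and *hidden* otherwise. By convexity, it suffices to prove (5) with the revealed signs fixed. For those cells, $\eta_\nu=\sigma_\nu$ throughout.

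Let $M$ be the resulting joint density, and let $\partial^\tau$ denote differentiation in the first coordinate of $x_\tau$. Since $\sqrt M$ is smooth and compactly supported,

$$h(M_0,M_u)^2\le u^2\Big\|\sum_{\tau\le t}\partial^\tau\sqrt M\Big\|_2^2=\frac{u^2}{4}\,\mathbb E\Big(\sum_{\tau\le t}\partial^\tau\log M\Big)^2. \tag{13}$$

Let $\eta^\tau$ be the vector of posterior means given all points except $x_\tau$. The conditional density of $x_\tau$ given those points is $g(1+\sum_\nu\eta^\tau_\nu\gamma_\nu)$. Therefore

$$\partial^\tau\log M=\partial_1\log g(x_\tau)+Y_\tau,$$

where

$$Y_\tau:=\Psi(x_\tau,\eta^\tau),\qquad\Psi(x,\eta):=\partial_1\log\Big(1+\sum_\nu\eta_\nu\gamma_\nu(x)\Big).$$

The function $\partial_1\log g$ vanishes on $U$, and $p_\sigma=g$ outside $U$. Given $\sigma$, the terms $\partial_1\log g(x_\tau)$ are thus independent and centered, and their sum has second moment at most $Ct$.

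**Diagonal terms.** In cell $\nu$ we have $|\Psi(x,\eta)|\le C|\eta_\nu|a_\nu/\rho_\nu$. Given the signs and the other points, $x_\tau$ has bounded density. Hence (12) gives

$$\mathbb EY_\tau^2\le C\sum_\nu\frac{w_\nu}{\rho_\nu^2}\min\{1,Nw_\nu\}. \tag{14}$$

**Cross terms.** For every $\sigma$ and every $\eta$ with entries in $[-1,1]$,

$$\int\Psi(x,\eta)\,p_\sigma(x)\,dx=0. \tag{15}$$

Indeed, on cell $\nu$ the integrand is a function of $\gamma_\nu$ times $\partial_1\gamma_\nu$, and $\gamma_\nu$ vanishes near the boundary of the cell.

Fix $\tau\ne\tau'$. Let $\tilde\eta$ be the posterior means given all points except $x_\tau$ and $x_{\tau'}$. Put $\tilde Y_\tau:=\Psi(x_\tau,\tilde\eta)$ and $\tilde Y_{\tau'}:=\Psi(x_{\tau'},\tilde\eta)$.

Condition on the signs and all points except $x_\tau$. Then $\tilde Y_{\tau'}$ is fixed, while $Y_\tau$ and $\tilde Y_\tau$ have mean zero by (15). Thus $\mathbb EY_\tau\tilde Y_{\tau'}=\mathbb E\tilde Y_\tau\tilde Y_{\tau'}=0$, and symmetrically $\mathbb E\tilde Y_\tau Y_{\tau'}=0$. It follows that

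$$\mathbb EY_\tau Y_{\tau'}=\mathbb E(Y_\tau-\tilde Y_\tau)(Y_{\tau'}-\tilde Y_{\tau'}).$$

Both differences vanish unless the two points lie in the same hidden cell $\nu$, an event of probability at most $C\rho_\nu^{2k}$. On that event each difference is at most $Ca_\nu^2/\rho_\nu$ in absolute value, because $\Psi$ is $(Ca_\nu/\rho_\nu)$-Lipschitz in $\eta_\nu$. Therefore

$$|\mathbb EY_\tau Y_{\tau'}|\le C\sum_{\nu\text{ hidden}}\frac{w_\nu^2}{\rho_\nu^2}.$$

There are at most $t^2\le tN$ cross terms. Combining this with (13) and (14) proves (5).

**Proof of (6).** Now let all signs be random. Define $M'_u$ by replacing client $i$'s samples with independent draws from $g(\cdot-ue_1)$. Apply the chain rule for KL, exposing the other clients' samples first. By (12), each of the remaining $t$ terms is at most

$$\mathbb E\,\chi^2\Big(g\big(1+\textstyle\sum_\nu\eta_\nu\gamma_\nu\big)\,\Big\|\,g\Big)\le CN\sum_\nu w_\nu^2 .$$

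Consequently,

$$h(M_u,M_u')^2=h(M_0,M_0')^2\le CtN\sum_\nu w_\nu^2.$$

Also $h(M_0',M_u')^2\le Ctu^2$. The triangle inequality completes the proof. □

### B.4 Proof of Theorem 1

*Proof of (a).* Since $h^2\le2$, we have $h_P(u)^2\le C|u|^\alpha$ for all $u$. Convexity then gives $h(P,P_r)^2\le Cr^\alpha$, so

$$h_P(u)\le h_{P_r}(u)+Cr^{\alpha/2}.$$

Choose

$$b:=\Big\lfloor\min\Big\{\frac t{C_1\ell},\ \Big(\frac N{C_1\ell^{k+1}}\Big)^{\frac\alpha{k+\alpha}}\Big\}\Big\rfloor .$$

Suppose $b\ge C'\ell$ for a large constant $C'$. Then $b$ is admissible and $r_b^\alpha\le1/b$. Any $u$ with $h_{P_{r_b}}(u)^2\le C_1\ell/b$ satisfies $h_P(u)^2\le C\ell/b$. By (9) it has $|u|\le1$, and so $|u|\le C(\ell/b)^{1/\alpha}$. Inequality (3) gives

$$\mathcal E\le C\ell^{1+2/\alpha}\,t^{-1}(b+1)^{-\frac{2-\alpha}\alpha}.$$

If $b<C'\ell$, the same bound follows from $\mathcal E\le C\ell/t$. Substituting for $b$ gives the last two terms of (7), up to powers of $\ell$. □

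*Proof of (b).* **Construction.** Let $j_\star:=\lceil(\log_2N)/(k+\alpha)\rceil$. For $j\ge j_0$, put $\rho_j:=2^{-j}$ and

$$v_j':=\tfrac18\max\big\{j^{-2},\,(1+|j-j_\star|)^{-2}\big\}.$$

Round $v'_j$ down to a multiple $v_j$ of $\rho_j$. For a sufficiently large $j_0=j_0(\alpha)$, we have $v_j\ge v_j'/2\ge\rho_j^\alpha$. Also $\sum_jv_j<1$.

Place disjoint slabs of thickness $v_j$ in $U$. Tile slab $j$ by cells of side $\rho_j$ and squared amplitude $\rho_j^\alpha/v_j$, and define $p_\sigma$ by (4). At level $j$, each cell has $w_\nu=\rho_j^{k+\alpha}/v_j$, and these weights sum to $\rho_j^\alpha$.

**Membership in the class.** Write $\sqrt{p_\sigma}=\sqrt g+\sum_jG_j$, where $G_j$ is supported in slab $j$. Then $\|G_j\|_2^2\le C\rho_j^\alpha$ and $\|\nabla G_j\|_2^2\le C\rho_j^{\alpha-2}$. Since $0<\alpha<2$, for $|u|\le1$,

$$h_{p_\sigma}(u)\le C|u|+C\sum_j\rho_j^{\alpha/2}\min\{1,|u|/\rho_j\}\le C|u|^{\alpha/2}.$$

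For the reverse inequality, first let $0<|u|\le\rho_{j_0}/8$, and choose $j$ with $\rho_j/16<|u|\le\rho_j/8$. Inside a level-$j$ cell, consider the concentric cube of side $3\rho_j/4$. It contains the supports of $\gamma_\nu$ and $\gamma_\nu(\cdot-u)$, and on it

$$p_\sigma(z)-p_\sigma(z-u)=g_0\sigma_\nu\big(\gamma_\nu(z)-\gamma_\nu(z-u)\big).$$

By compactness, $\|\gamma-\gamma(\cdot-v)\|_2\ge c$ for $\frac1{16}\le|v|\le\frac18$. Summing over the level gives $\|p_\sigma-p_\sigma(\cdot-u)\|_2^2\ge c\rho_j^\alpha$. The densities are uniformly bounded, so $h_{p_\sigma}(u)^2\ge c|u|^\alpha$.

For $\rho_{j_0}/8<|u|\le1$, use (9). Thus every $p_\sigma$ lies in $\mathcal P_{\alpha,B}$, with $B$ independent of $n$, $t$ and $\sigma$.

**The known-base term.** Fix $\sigma$, and compare $m_i=0$ with $m_i=(4Bt)^{-1/\alpha}e_1$. The data laws have $h^2\le1/4$, so Le Cam's bound gives $ct^{-2/\alpha}$.

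**The pooling term.** Set all shifts to zero. Compare $p=p_\sigma$ with the density $p'(z)=p(z)(1+\epsilon z_1)$, where $\epsilon=c/\sqrt N$. On $|z_1|\le2$, the factor $\sqrt{1+\epsilon z_1}$ lies in $[\frac12,2]$ and is $\epsilon$-Lipschitz. Hence, for $|u|\le1$,

$$\tfrac12h_p(u)-\epsilon|u|\le h_{p'}(u)\le2h_p(u)+\epsilon|u|.$$

For small $c$, this places $p'$ in the class after enlarging $B$. The data laws have $h^2\le N\epsilon^2\le1/4$, while the targets differ by $\epsilon\int z_1^2g$. This gives $c/N$.

**The middle term.** Suppose $k+2\alpha>2$. The sum in (5) is at most

$$\sum_{j_0\le j\le j_\star}\rho_j^{\alpha-2}+CN\sum_{j>j_\star}(1+j-j_\star)^2\rho_j^{k+2\alpha-2}\le CN^{\frac{2-\alpha}{k+\alpha}}.$$

Apply (5) to the first finitely many levels. The truncated densities converge to $p_\sigma$ in Hellinger distance, uniformly in $\sigma$, so the bound passes to the full family. Taking $u^2=ct^{-1}N^{-(2-\alpha)/(k+\alpha)}$ gives $h(M_0,M_u)\le1/2$. Every $p_\sigma$ has mean zero, so the targets are $0$ and $u$. Le Cam's bound gives the middle term.

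If $k+2\alpha\le2$, the middle term is dominated by the other two. Indeed, let $S:=\min\{n,t^{(2-\alpha)/\alpha}\}\ge1$. Then $N\ge S^{2/(2-\alpha)}$, and since $k+\alpha<2$,

$$N^{\frac{2-\alpha}{k+\alpha}}\ge S^{\frac2{k+\alpha}}\ge S .$$

In either case, the largest of the lower bounds obtained is at least $cR(n,t)$. □

### B.5 Proof of Theorem 2(a)

We need to know that, slightly below the blur radius, Hellinger distance grows linearly in the shift.

**Lemma 2.** *Let $P\in\mathcal P$ and $1/N\le r\le1$. If $|u|\le cr\ell^{-3/2}$ and $0\le\kappa\le1$, then $h_{P_r}(\kappa u)\le2\kappa\,h_{P_r}(u)$.*

*Proof.* Let $q$ be the density of $Y\sim P_r$, where $Y$ is $Z\sim P$ plus Gaussian noise. Put $f=\sqrt q$, and let $e$ be the direction of $u$. We first show that

$$\|\partial_e^jf\|_2\le(Cj^{3/2}/r)^j\qquad\text{for all }j\ge1. \tag{16}$$

The variable $W=e^\top(Y-Z)/r$ is standard normal. For complex $\zeta$,

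$$\frac{q(y+\zeta re)}{q(y)}=\mathbb E\big[\exp(-\zeta W-\zeta^2/2)\mid Y=y\big].$$

Set $\beta(y):=1+\log\mathbb E[\exp(W^2/4)\mid Y=y]\ge1$ and $X:=|W|/\sqrt{\beta(Y)}$. Jensen's inequality gives $\mathbb E[\exp(X^2/4)\mid Y]\le\exp(1)$. For $|\zeta|\le1/(25\sqrt{\beta(y)})$,

$$\big|\exp(-\zeta W-\zeta^2/2)-1\big|\le\exp\Big(\frac{X+1/2}{25}\Big)-1\le\frac1{25}\exp\Big(\frac{X^2}4+\frac32\Big).$$

The ratio above is therefore within $\exp(5/2)/25<1/2$ of 1 on this disc. It has an analytic square root there, bounded by 2. Cauchy's estimate gives

$$|\partial_e^jf(y)|\le2\,j!\,\big(25\sqrt{\beta(y)}/r\big)^jf(y).$$

Since $\mathbb E\beta(Y)^j\le j!\,\mathbb E\exp\beta(Y)=j!\sqrt2\exp(1)$, squaring and integrating proves (16).

Next, $h_{P_r}(xe)\le|x|\,\|\partial_ef\|_2$ for every real $x$. Letting $x\to0$ in (9) gives $\|\partial_ef\|_2^2\ge1/(4(k+1))$.

Take $j=\lceil C'\ell\rceil$ and $\Xi:=2Cj^{3/2}/r$, with $C$ from (16). Using the unitary Fourier transform, for large $C'$,

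$$\int_{|\xi^\top e|>\Xi}(\xi^\top e)^2|\hat f|^2\le\Xi^2\,4^{-j}\le\tfrac12\|\partial_ef\|_2^2,$$

where the last step uses $r\ge1/N$. Since $4\sin^2(x/2)\ge x^2/2$ for $|x|\le1$, every $|u|\le1/\Xi$ satisfies

$$h_{P_r}(u)^2=\int4\sin^2(\xi^\top u/2)\,|\hat f|^2\ge\tfrac14|u|^2\|\partial_ef\|_2^2 .$$

Comparing this with $h_{P_r}(\kappa u)\le\kappa|u|\,\|\partial_ef\|_2$ proves the lemma. □

*Proof of Theorem 2(a).* We must show that $\mathcal E\le C\omega_{P_r}(\Lambda/t)^2$. If $r>1$, this follows from $\mathcal E\le C\ell/t$ and (8). If $t<2C_1\ell$, then $\Lambda/t\ge2$ and the modulus is infinite. Otherwise, set

$$b_1:=\Big\lfloor\frac t{C_1\ell}\Big\rfloor,\qquad b_2:=\Big\lceil\frac{C_2\ell^4}{r^2}\Big\rceil,\qquad b:=\min\{b_1,b_2\},$$

where $C_2$ is large in terms of $C_1$, and $C_0$ is large in terms of both. Then

$$\frac Nb\ge\max\Big\{n,\ \frac{Nr^2}{2C_2\ell^4}\Big\}.$$

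Since $r=\Lambda r_\star$, either $n=\Lambda^kr^{-k}$ or $Nr^2=\Lambda^{k+2}r^{-k}$. In both cases $N/b\ge C_1\ell^{k+1}r^{-k}$. Thus $b$ is admissible and $1/N\le r_b\le r$, so (3) applies.

If $b=b_1$, then $b\ell/t\le1$ and $C_1\ell/b\le\Lambda/t$, which proves the claim.

If $b=b_2$, take any $u$ with $h_{P_r}(u)^2\le C_1\ell/b\le C_1r^2/(C_2\ell^3)$. By (9), it satisfies the hypothesis of Lemma 2. With $\kappa^2=b\ell/t\le1$, the lemma gives

$$h_{P_r}(\kappa u)^2\le4C_1\ell^2/t\le\Lambda/t.$$

Hence $(b\ell/t)\,\omega_{P_r}(C_1\ell/b)^2\le\omega_{P_r}(\Lambda/t)^2$, and (3) completes the proof. □

### B.6 Proof of Theorem 2(b)

*Proof.* Put $\Gamma:=C_3S\Lambda\le t$, so that $r=r_\star/\Gamma^3$. Let $\rho:=1/\lceil1/r\rceil\in[r/2,r]$. Tile $U$ by $K=\rho^{-k}$ cells with common squared amplitude

$$a^2:=\Gamma\max\{1/t,\,r^2\}\le1 .$$

**The shift is hard to estimate.** The definition of $r_\star$ gives $Nr^{k+2}\le\Gamma^{-3}$ and $nr^k\le\Gamma^{-3}$. If $r^2\ge1/t$, the sum in (5) is at most

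$$Na^4\rho^{k-2}\le2\Gamma^2Nr^{k+2}\le2.$$

If $r^2<1/t$, we use (6) together with

$$tN\sum_\nu w_\nu^2=tNa^4\rho^k\le\Gamma^2nr^k\le1/\Gamma.$$

In both cases, $u=c/\sqrt t$ gives $h(M_0,M_u)\le1/4$ when $C_3$ is large.

**The family.** Define

$$F(\vartheta):=\sum_\nu\sigma_\nu\exp(-\mathrm i\,\vartheta^\top z_\nu/\rho),$$

and let $\langle\cdot\rangle$ denote the average over $\Omega:=[2\pi,4\pi]^k$. Orthogonality gives $\langle|F|^2\rangle=K$. Independence of the signs gives $\mathbb E\langle|F|^4\rangle\le3K^2$.

Our family consists of the $p_\sigma$ with $\langle|F|^4\rangle\le30K^2$, an event of probability at least $0.9$. Conditioning on it changes each of $M_0$ and $M_u$ by at most $0.1$ in total variation. Le Cam's bound therefore gives error at least $c/t$ over the family.

**The blurred modulus is small.** Fix $P=p_\sigma$ in the family and a nonzero vector $u$. Write $v=u/\rho$ and $\kappa=\min\{1,|v|\}$. For $0<\epsilon\le1$, let

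$$\Omega_\epsilon:=\{\vartheta\in\Omega:|1-\exp(\mathrm i\,\vartheta^\top v)|\le\epsilon\kappa\}.$$

Choose a coordinate $j$ with $|v_j|\ge|v|/\sqrt k$, and fix the others. As $\vartheta_j$ varies, $\vartheta^\top v$ sweeps an interval of length $2\pi|v_j|$. Membership in $\Omega_\epsilon$ confines it to at most $|v_j|+2$ intervals of length $\pi\epsilon\kappa$. Thus $\Omega_\epsilon$ has relative measure at most $C\epsilon$.

For a small constant $\epsilon$, Cauchy–Schwarz gives $\langle\mathbf 1_{\Omega_\epsilon}|F|^2\rangle\le\sqrt{30C\epsilon}\,K\le K/2$. Hence

$$\big\langle|F|^2\,|1-\exp(\mathrm i\,\vartheta^\top v)|^2\big\rangle\ge cK\kappa^2. \tag{17}$$

Now $\hat p_\sigma(\xi)=\hat g(\xi)+g_0a\rho^k\hat\gamma(\rho\xi)F(\rho\xi)$. We use three facts on the frequency box $\Omega/\rho$.

- The Gaussian multiplier $\exp(-r^2|\xi|^2/2)$ is at least $c$, because $r\le2\rho$.
- We have $|\hat\gamma(\rho\xi)|\ge c$. Indeed, $|\vartheta^\top z|\le0.4\pi$ for $\vartheta\in\Omega$ and $z$ in the support of $\gamma_0$, so $\hat\gamma_0>0$ on $\Omega$.
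- Smoothness of $g$ gives $\int_{\Omega/\rho}|\hat g|^2\,|1-\exp(\mathrm i\,\xi^\top u)|^2\le C\rho^4\kappa^2$.

Let $q$ be the density of $P_r$. Plancherel's identity and (17) give

$$\|q-q(\cdot-u)\|_2^2\ge ca^2\rho^kK\kappa^2-C\rho^4\kappa^2\ge c'a^2\kappa^2,$$

since $a^2\ge\Gamma\rho^2$. As $q\le C$, we conclude that

$$h_{P_r}(u)^2\ge ca^2\min\{1,|u|^2/r^2\}.$$

For large $C_3$ we have $ca^2\ge c\Gamma/t>\Lambda/t$. Therefore

$$\omega_{P_r}(\Lambda/t)^2\le\frac{\Lambda r^2}{ca^2t}\le\frac{\Lambda}{c\Gamma t}\le\frac1{St}.\qquad\square$$

### B.7 Proof of Corollary 1

*Proof.* Put $\delta:=G_x\|\widehat H^i-H_i\|_F+G_b\|\widehat F^i-F_i\|_F$. On the ball $|x|\le G_x$, the estimated residual $\widehat H^ix-\widehat F^i\theta_i^\star$ differs from the true residual $H_i(x-x_i^\star)$ by at most $\delta$. The estimated residual thus has norm at most $\delta$ at $x_i^\star$, and hence also at its minimizer $\hat x$. Therefore

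$$\lambda|\hat x-x_i^\star|\le|H_i(\hat x-x_i^\star)|\le2\delta.$$

Squaring and taking expectations proves the upper bound.

In the stated least-squares problem, $H_i=1$ and $x_i^\star=3+\mathbb E_{\mu_i}[e_1^\top s]$. The labels are known functions of the inputs and carry no additional information, so both lower bounds apply. □
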